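\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\T{{\mathbb T}}
\def\U{{\mathbb U}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Y{{\mathcal Y}}
\def\V{{\mathcal V}}
\def\e{{\mathbf e}}
\def\Id{{\rm Id}}
\def\Dis{\operatorname{Dis}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\numberwithin{equation}{section}

\title{The distortion of circulant Johnson-Lindenstrauss maps with few rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vyb\'\i ral \cite{V} proved that $O(\log^2n)$ rows of a complex Gaussian circulant matrix with
random column signs embed $n$ points with bounded distortion. We determine the worst-case
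distortion for every smaller number $k$ of rows. Its logarithm is of order
$\frac{\log n}{k}+\bigl(\log n\cdot\log(1+\frac{\log n}{k})\bigr)^{1/2}$.
If the signs are replaced by random complex phases, the order drops to
$\frac{\log n}{k}+\bigl(\frac{\log^2n}{k}\bigr)^{1/3}$.
In the classical dimension $k\asymp\log n$, the distortion is therefore
$\exp(\Theta(\sqrt{\log n}))$ with signs and $\exp(\Theta(\sqrt[3]{\log n}))$ with phases.
The lower bounds hold even if the circulant matrix and the signs or phases are chosen
with knowledge of the points.
\end{abstract}

{\bf AMS Classification: }{46B85, 60B20, 42A05}

{\bf Keywords and phrases: }{Johnson-Lindenstrauss lemma, circulant matrix, distortion,
small ball probability, Tur\'an-Nazarov inequality}

\section{Introduction}

Let $X$ be a set of $n$ nonzero points in $\C^d$. The \emph{distortion} of a linear map
$f:\C^d\to\C^k$ on $X$ is
$$
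\Dis(f,X)=\max_{x\in X}\frac{\|f(x)\|_2}{\|x\|_2}\Big/\min_{x\in X}\frac{\|f(x)\|_2}{\|x\|_2},
$$
with the value $\infty$ if the minimum is zero. By the lemma of Johnson and Lindenstrauss
\cite{JL}, distortion $1+\varepsilon$ is possible with $k=O(\varepsilon^{-2}\log n)$.
Random projections remain useful below this dimension. For every $k$, a matrix with
independent Gaussian entries has distortion $\exp(O(1+\frac{\log n}{k}))$, cf.\ \cite{Ma}.
So a large distortion $K\le n$ can be achieved with $O(\log n/\log K)$ rows.

Hinrichs and Vyb\'\i ral \cite{HV} proposed to use the first $k$ rows of a random circulant matrix,
preceded by a diagonal matrix of random signs. Such a map is evaluated in time $O(d\log d)$.
Their bound $k=O(\varepsilon^{-2}\log^3n)$ was lowered to $k=O(\varepsilon^{-2}\log^2n)$ by
Vyb\'\i ral \cite{V}. Freksen and Larsen \cite{FL} showed that the latter order is necessary
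for Bernoulli entries, small $\varepsilon$ and large $d$. If $d$ is much smaller than $n$,
the bound $k=O(\varepsilon^{-2}\log n\,(\log\log n)^2\log^2d)$ of \cite{KMR}, which uses \cite{KW}, is better.

All these results concern distortion close to one. They leave open how badly the circulant map
fails with fewer than $\log^2n$ rows, for example with $k\asymp\log n$. Two features of
\cite{V} make this question more specific. The circulant matrix there is complex, but the
diagonal matrix is real, and the proof would be the same for random complex phases. Also,
as the closing remark of \cite{V} observes, the proof works for any $k$ rows.
We determine the distortion for all $k\le\log^2n$, and we find that in this range both the
phases and the choice of rows change its order. We are not aware of earlier work on this range.

We use the following notation throughout. The letters $c,C,C_1,\dots$ stand for positive
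absolute constants, and $\asymp$ means equality up to such constants. Let
\begin{itemize}
\item $n$ be a sufficiently large natural number and $p=\log n$,
\item $d$ and $k$ be natural numbers with $p^4\le d\le n$ and $k\le p^2$,
\item $a=(a_0,\dots,a_{d-1})$ be independent complex Gaussian variables,
\item $\U_q$ be the group of $q$-th roots of unity for $q=2,3,\dots$, and $\U_\infty$ the unit circle,
\item $\varkappa=(\varkappa_0,\dots,\varkappa_{d-1})$ be uniformly distributed on $\U_q^d$ and independent of $a$,
\item $f=\frac1{\sqrt{2k}}M_{a,k}D_\varkappa$, with the partial circulant matrix $M_{a,k}$ and the
diagonal matrix $D_\varkappa$ of Definition \ref{dfn}.
\end{itemize}
We speak of \emph{signs} if $q=2$, which is the map of \cite{V}, and of \emph{phases} if $q=\infty$.
The condition $d\ge p^4$ can always be met by appending zeros to the points. Put
\begin{equation}\label{eq:Lambda}
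\Lambda=\frac pk+\Bigl(\frac{p^2}{k}\Bigr)^{1/3}+\sqrt{p\,\log\Bigl(1+\frac{p}{k\log q}\Bigr)},
\end{equation}
where the last term is zero for $q=\infty$.

\begin{thm}\label{thm1}
For every set $X\subset\C^d\setminus\{0\}$ of at most $n$ points,
$$
\Dis(f,X)\le\exp(C\Lambda)
$$
with probability at least $1-1/n$.
\end{thm}

The matching lower bound involves no randomness.

\begin{thm}\label{thm2}
Assume that $d\ge n^{1/4}$ or that $k\log q\le c\log n$. Then there is a set
$X\subset\C^d\setminus\{0\}$ of at most $n$ points such that
$$
\Dis(M_{a,k}D_\varkappa,X)\ge c\exp(c\Lambda)\qquad\text{for all } a\in\C^d\text{ and all }\varkappa\in\U_q^d.
$$
\end{thm}

For phases, $\Lambda\asymp p/k$ if $k\le\sqrt p$ and $\Lambda\asymp(p^2/k)^{1/3}$ otherwise.
For signs there are three regimes:
$$
\Lambda\asymp\begin{cases}
p/k, & 1\le k\le\sqrt{p/\log p},\\
\sqrt{p\log(2p/k)}, & \sqrt{p/\log p}\le k\le p,\\
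p/\sqrt k, & p\le k\le p^2.
\end{cases}
$$
In the first one, the exponent has the same order as for a Gaussian matrix. The second one is a
plateau: passing from $\sqrt{\log n}$ to $\log n$ rows divides the exponent only by
$\sqrt{\log\log n}$. Solving for $k$, we obtain the following consequence of the two theorems.

\begin{cor}
Let $n^{1/4}\le d\le n$ and $C\le K\le\exp(\sqrt{\log n})$. The least $k$ such that, for every
set $X$ of $n$ nonzero points, $\Dis(f,X)\le K$ with probability at least $2/3$, satisfies
$$
k\asymp\frac{\log^2n}{\log^2K}\quad\text{for signs},\qquad
k\asymp\frac{\log^2n}{\log^3K}\quad\text{for phases}.
$$
\end{cor}

Thus, with signs, the required dimension is the square of the Gaussian one in this whole range.
Our last result finds the best bound valid for an arbitrary choice of rows. Put
$$
\Lambda^*=\frac{p}{\sqrt k}+\min\Bigl\{p,\frac{p^2}{k\log q}\Bigr\}.
$$

\begin{thm}\label{thm3}
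(i) For every set $I$ of $k$ rows and every set $X$ of at most $n$ nonzero points,
$\Dis(M_{a,I}D_\varkappa,X)\le\exp(C\Lambda^*)$ with probability at least $1-1/n$.

(ii) Let $d\ge n^{1/4}$, let $k$ be a power of two dividing $d$, and let $I$ consist of the
multiples of $d/k$. Then there is a set $X$ of at most $n$ nonzero points such that
$\Dis(M_{a,I}D_\varkappa,X)\ge c\exp(c\Lambda^*)$ for all $a\in\C^d$ and all $\varkappa\in\U_q^d$.
\end{thm}

For $k\asymp\log n$, the worst-case distortions are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & signs & phases\\ \hline
consecutive rows\rule{0pt}{13pt} & $\exp(\Theta(\sqrt{\log n}))$ & $\exp(\Theta(\sqrt[3]{\log n}))$\\
equally spaced rows\rule{0pt}{13pt} & $n^{\Theta(1)}$ & $\exp(\Theta(\sqrt{\log n}))$
\end{tabular}
\end{center}

The difference between signs and phases has a simple origin. Up to an error $e^{-\Lambda}$, an entry of
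$\varkappa$ takes about $e^b$ values, where $b=\min\{\Lambda,\log q\}$. A set of $n$ points can
therefore anticipate $D_\varkappa$ on about $p/b$ coordinates. We show that the problem reduces,
in both directions, to vectors with this many nonzero coordinates. The separate treatment of
almost sparse vectors and of all the others is borrowed from the invertibility theory of random
matrices, cf.\ \cite{RV1}. For sparse vectors we prove a small ball estimate at all radii, based on
an inequality of Nazarov \cite{N}. The closest earlier estimate known to us is
\cite[Corollary 3.8]{MRW}, which concerns the full circulant matrix and a fixed radius.

\section{Techniques}

\subsection{Circulant matrices and determinants}

\begin{dfn}\label{dfn}
A complex Gaussian variable has independent standard normal real and imaginary parts.
Coordinates of $\C^d$ are indexed modulo $d$. For a set $I\subset\{0,\dots,d-1\}$ with $k$ elements, put
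$$
M_{a,I}=(a_{u-l})_{l\in I,\ 0\le u<d},\qquad A=\frac1{\sqrt{2k}}M_{a,I},\qquad D_\varkappa={\rm diag}(\varkappa).
$$
For $I=\{0,\dots,k-1\}$ we write $M_{a,k}$. A vector is $s$-\emph{sparse} if it has at most $s$ nonzero
coordinates. The Euclidean distance from $x$ to the $s$-sparse vectors is denoted by $\sigma_s(x)$.
\end{dfn}

Let $\T=\R/\Z$, $\e(\theta)=\exp(2\pi{\rm i}\theta)$ and
$\hat y(\theta)=\sum_{u=0}^{d-1}y_u\e(-u\theta)$. Let $\nu$ be the uniform probability measure on
$\{0,\frac1d,\dots,\frac{d-1}d\}\subset\T$. As in \cite{V}, we start from the identity
\begin{equation}\label{eq:swap}
(M_{a,I}y)_l=\sum_ua_uy_{u+l}.
\end{equation}
It says that $M_{a,I}y=Ya$ for $Y=(y_{u+l})_{l,u}$. The matrix $G=YY^*$ has trace $k\|y\|_2^2$, and
\begin{equation}\label{eq:G}
G=\int|\hat y(\theta)|^2\,v(\theta)v(\theta)^*\,d\nu(\theta),\qquad v(\theta)=(\e(l\theta))_{l\in I}.
\end{equation}
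By the singular value decomposition, $k\|Ay\|_2^2$ is a linear combination of independent standard
exponential variables, whose coefficients are the eigenvalues of $G$. Its Laplace transform is
$\det(\Id+\lambda G)^{-1}$, so Markov's inequality gives
\begin{equation}\label{eq:laplace}
\P_a(\|Ay\|_2\le t)\le\frac{\exp(\lambda kt^2)}{\det(\Id+\lambda G)},\qquad\lambda,t>0.
\end{equation}
If $\|y\|_2=1$, the determinant is at least $\lambda k$, and $\lambda=1/(kt^2)$ yields
\begin{equation}\label{eq:one}
\P_a(\|Ay\|_2\le t)\le et^2.
\end{equation}

We shall twice use a classical inequality of Szeg\H{o} type. If $\mu$ is a measure, $z$ is a
vector-valued function with $\int zz^*d\mu=\Id$, and $w\ge0$ is bounded, then
\begin{equation}\label{eq:jensen}
\log\det\Bigl(\Id+\int w\,zz^*d\mu\Bigr)\ge\int\|z\|_2^2\log(1+w)\,d\mu.
\end{equation}
To see this, let $\phi$ run through an orthonormal eigenbasis of $\int w\,zz^*d\mu$, apply Jensen's
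inequality to the probability measures $|\langle z,\phi\rangle|^2d\mu$, and add up.

\begin{lem}\label{lem:spread}
Let $\mu$ be either $\nu$ or the Lebesgue measure on $\T$, and assume that \eqref{eq:G} holds with
$\mu$ in place of $\nu$. Let $\beta,\eta>0$ be such that $\int_{\T\setminus F}|\hat y|^2d\mu\ge\eta$
whenever $\mu(F)\le\beta$. Then
$$
\P_a(\|Ay\|_2\le t)\le(et^2/\eta)^{\beta k},\qquad t>0.
$$
\end{lem}
\begin{proof}
Put $w=|\hat y|^2$ and $F=\{w>\eta/\beta\}$. Then $\int\min\{w,\eta/\beta\}d\mu\ge\eta$. This is clear
if $\mu(F)>\beta$ and follows from the assumption otherwise. By concavity of the logarithm,
$\int\log(1+\lambda w)d\mu\ge\beta\log(1+\lambda\eta/\beta)$. Now use \eqref{eq:jensen} with $z=v$
and \eqref{eq:laplace} with $\lambda=\beta/t^2$.
\end{proof}

The expansion of the map is controlled by the argument of \cite{V}.

\begin{lem}\label{lem:expand}
For every $I$ and $x$, we have $\|AD_\varkappa x\|_2\le10\,p\,k^{-1/2}\|x\|_2$ with probability at least $1-5n^{-3}$.
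\end{lem}
\begin{proof}
Let $\|x\|_2=1$ and $y=D_\varkappa x$. Hoeffding's inequality for the real and imaginary parts gives
$\P(|\hat y(\theta)|>t)\le4e^{-t^2/4}$. So, with probability at least $1-4n^{-3}$, we have
$|\hat y|^2\le16p$ on the support of $\nu$, and hence $\|G\|\le16p$. For such $\varkappa$,
$$
\E_a\exp\Bigl(\frac{k\|Ay\|_2^2}{32p}\Bigr)=\det\Bigl(\Id-\frac G{32p}\Bigr)^{-1}\le\exp\Bigl(\frac k{16p}\Bigr).
$$
Thus $\P_a(\|Ay\|_2^2>2+96p^2/k)\le n^{-3}$. It remains to recall that $k\le p^2$.
\end{proof}

\subsection{Nazarov's inequality}

The following form of Tur\'an's lemma is proved in \cite{N}; it is also stated in \cite[Theorem 10]{BSW}.
We write $|F|$ for the Lebesgue measure of $F\subset\T$.

\begin{thm}[Nazarov]\label{thm:naz}
There is a constant $C_0$ such that every trigonometric polynomial $P$ with at most $s$ nonzero
coefficients and every measurable $F\subset\T$ with $|F|\le2/3$ satisfy
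$$
\int_{\T\setminus F}|P|^2\ge\exp(-C_0s|F|)\int_\T|P|^2.
$$
\end{thm}

\subsection{Small balls for roots of unity}

The next lemma is a version, for variables on the circle, of the small ball estimates for projections
in \cite{RV2}. We use Talagrand's inequality in the form \cite[Theorem 2.1.13]{T}: a convex
$1$-Lipschitz function of independent complex variables of modulus at most one deviates from its
median by more than $t$ with probability at most $Ce^{-ct^2}$.

\begin{lem}\label{lem:roots}
Let $W$ be an $r\times d$ matrix with orthonormal rows and let $b$ be a real number with
$\log2\le b\le\log q$. Then
$$
\P(\|W\varkappa\|_2\le e^{-b}\sqrt r)\le Ce^{-cbr}.
$$
\end{lem}
\begin{proof}
Since $\E\|W\varkappa\|_2^2=r$, Talagrand's inequality shows that the median of $\|W\varkappa\|_2$ is
at least $\sqrt r-C$ and that $\P(\|W\varkappa\|_2\le\sqrt r/2)\le Ce^{-cr}$. So we may assume that
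$b$ exceeds a large constant.

Let $\omega$ be uniform on $\U_\infty^d$, let $g$ consist of $r$ independent complex Gaussian
variables, and let $\tau>0$. Then
$$
\E\exp\Bigl(-\frac{\|W\omega\|_2^2}{2\tau^2}\Bigr)
=\E\exp\Bigl(\frac{\rm i}\tau\Re\langle g,W\omega\rangle\Bigr)
=\E\prod_uJ_0\Bigl(\frac{|(W^*g)_u|}\tau\Bigr).
$$
The Bessel function $J_0(t)$ equals $1-t^2/4+O(t^4)$ near zero, has modulus less than one for $t>0$,
and is $O(t^{-1/2})$. Hence, for some $c_0>0$,
$$
|J_0(t)|\le(1+c_0t^2)^{-1/4}=\E\exp(-c_0t^2\gamma),
$$
where $\gamma$ has the gamma distribution with shape $1/4$. Take independent copies $\gamma_u$, put
$\lambda=2c_0/\tau^2$, and let $w_u$ be the columns of $W$. Integrating over $g$ and using
\eqref{eq:jensen}, we bound the expectation above by
$$
\E\det\Bigl(\Id+\lambda\sum_u\gamma_uw_uw_u^*\Bigr)^{-1}
\le\prod_u\E(1+\lambda\gamma)^{-\|w_u\|_2^2}
\le\Bigl(\E\frac1{1+\lambda\gamma}\Bigr)^r\le(C\lambda^{-1/4})^r.
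$$
The middle step uses $\|w_u\|_2\le1$ and $\sum_u\|w_u\|_2^2=r$. By Markov's inequality,
$\P(\|W\omega\|_2\le\tau\sqrt r)\le(C\sqrt\tau)^r$, which settles the case $q=\infty$.

For finite $q$, realize $\omega_u=\varkappa_u\exp({\rm i}\varphi_u)$ with independent $\varphi_u$
uniform on $[-\pi/q,\pi/q]$. Given $\varkappa$, the vector $\omega$ has mean $\alpha\varkappa$ with
$0<\alpha\le1$, and its coordinates are independent with variance at most $\pi^2/q^2$. So
$\|W(\omega-\alpha\varkappa)\|_2\le5\sqrt r/q$ with conditional probability at least $1/2$.
As $1/q\le e^{-b}$, we conclude for large $b$ that
$$
\P(\|W\varkappa\|_2\le e^{-b}\sqrt r)\le2\,\P(\|W\omega\|_2\le6e^{-b}\sqrt r)\le2e^{-br/4}.
$$
\end{proof}

\subsection{Nets and finite differences}

We recall three standard facts about a complex Euclidean space of dimension at most $J$.
For $\delta\le1$, its unit sphere has a $\delta$-net with at most $(3/\delta)^{2J}$ points.
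A linear map bounded by one on a $\frac12$-net of the sphere has norm at most two, and there is such a net
with at most $5^{2J}$ points. Among any $N\ge2$ points of the unit ball, two are at distance at most
$4N^{-1/(2J)}$.

Let $(\Delta g)_l=g_{l+1}-g_l$. For $g=(g_0,\dots,g_{B-1})$ and $1\le r\le B$, let $\Pi$ be the
polynomial of degree less than $r$ that interpolates $g_0,\dots,g_{r-1}$. Newton's formula
$g_l-\Pi(l)=\sum_{i=0}^{l-r}\binom{l-i-1}{r-1}(\Delta^rg)_i$ and Young's inequality give
\begin{equation}\label{eq:newton}
\|g-\Pi\|_2\le\binom{B-1}r\|\Delta^rg\|_2\le\Bigl(\frac{eB}r\Bigr)^r\|\Delta^rg\|_2.
\end{equation}
Here $\Delta^rg$ has $B-r$ coordinates. If $r>B$, then $g$ itself is a polynomial of degree less than $r$.

\section{Proof of Theorem \ref{thm1}}

We begin with sparse vectors. This is the only step of the upper bound that needs consecutive rows.
The estimate of a Vandermonde matrix by means of explicit interpolating polynomials follows a method
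from the theory of super-resolution, cf.\ \cite{LL}.

\begin{lem}\label{lem:sparse}
Let $I=\{0,\dots,k-1\}$ and let $y$ be an $s$-sparse unit vector, where $sk\le d$. Let $j$ be a
natural number with $j=1$ or $j\le k/4$. Then
$$
\P_a(\|Ay\|_2\le t)\le\Bigl(et^2\Bigl(1+\frac sk\Bigr)^{Cj}\Bigr)^j,\qquad t>0.
$$
\end{lem}
\begin{proof}
By \eqref{eq:one}, we may assume $2\le j\le k/4$. A cyclic shift of $y$ does not change $G$.
Since $sk\le d$, we may shift the support of $y$ into $\{0,\dots,d-k\}$. For $u,u'$ in this support
and $l,l'\in I$, the congruence $u-u'\equiv l-l'$ modulo $d$ is then an equality. Consequently,
\eqref{eq:G} holds with the Lebesgue measure in place of $\nu$.

If $s\le k$, Theorem \ref{thm:naz} allows us to apply Lemma \ref{lem:spread} with $\beta=j/k$ and
$\eta=\exp(-C_0sj/k)\ge(1+s/k)^{-2C_0j}$. This gives the claim.

Let $s>k$. We choose random points $\theta_1,\dots,\theta_j\in\T$ one after another. Let $F_l$ be the
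open $\frac1s$-neighbourhood of $\{\theta_1,\dots,\theta_{l-1}\}$, and draw $\theta_l$ from
$\T\setminus F_l$ with density proportional to $|\hat y|^2$. We have $|F_l|\le2j/s\le1/2$. By
Theorem \ref{thm:naz}, this density is at most $|\hat y|^2/\eta$, where now $\eta=\exp(-2C_0j)$.
The $k\times j$ matrix $V$ with columns $v(\theta_l)$ therefore satisfies
$\E\,VV^*\preceq(j/\eta)G$. Since $\log\det$ is monotone and concave on positive definite matrices,
\begin{equation}\label{eq:vander}
\log\det(\Id+\lambda G)\ge\E\log\det\Bigl(\Id+\frac{\lambda\eta}jVV^*\Bigr)
\ge\E\log\det\Bigl(\frac{\lambda\eta}jV^*V\Bigr).
\end{equation}

Fix $l$ and list the other points as $\theta'_1,\dots,\theta'_{j-1}$, in the order of their distances
$\rho_1\le\dots\le\rho_{j-1}\le1/2$ from $\theta_l$. The points are $\frac1s$-separated, so
$\rho_i\ge i/(2s)$. Put $h=\lfloor k/(2j)\rfloor\ge k/(4j)$,
$h_i=\min\{h,\lfloor1/(2\rho_i)\rfloor\}$, $N=\lceil k/2\rceil$ and
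$$
Q(\theta)=\prod_{i=1}^{j-1}\frac{\e(h_i\theta)-\e(h_i\theta'_i)}2\cdot\sum_{u=0}^{N-1}\e(u(\theta-\theta_l)).
$$
The frequencies of $Q$ lie in $\{0,\dots,k-1\}$, it vanishes at every $\theta'_i$, and
$\int_\T|Q|^2\le N$. Since $h_i\rho_i\le1/2$,
$$
\sin(\pi h_i\rho_i)\ge2h_i\rho_i\ge\min\Bigl\{2h\rho_i,\frac12\Bigr\}\ge\frac{ki}{4js}.
$$
Hence $|Q(\theta_l)|\ge N(k/(4s))^{j-1}j!/j^j\ge N(k/(4es))^j$. The coefficients of $Q$ define a linear
functional of norm at most $\sqrt N$ which sends $v(\theta)$ to $Q(\theta)$. So the squared distance
of $v(\theta_l)$ from the span of the other columns is at least $\frac k2(k/(4es))^{2j}$, and
$$
\det(V^*V)\ge\Bigl(\frac k2\Bigl(\frac k{4es}\Bigr)^{2j}\Bigr)^j.
$$
We insert this into \eqref{eq:vander} and take $\lambda=j/(kt^2)$ in \eqref{eq:laplace}. This gives
$$
\P_a(\|Ay\|_2\le t)\le\bigl(2et^2\exp(2C_0j)(4es/k)^{2j}\bigr)^j,
$$
and the claim follows because $1+s/k\ge2$.
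\end{proof}

In \cite{V}, the role of $D_\varkappa$ is to prevent large Fourier coefficients. We need the opposite
effect: if $x$ is not close to a sparse vector, then a fixed proportion of the Fourier coefficients of
$D_\varkappa x$ is not too small. Small values of Fourier series with random signs were studied in
\cite{NNS}, but we need an exponentially small exceptional probability.

\begin{lem}\label{lem:dense}
There is a constant $\beta_0>0$ with the following property. Let $s$ be a natural number,
$\sigma_s(x)>0$, and let $b$ be as in Lemma \ref{lem:roots}. With probability at least $1-Ce^{-cbs}$,
the vector $y=D_\varkappa x$ satisfies
$$
\nu\bigl\{|\hat y|>\tfrac19e^{-b}\sigma_s(x)\bigr\}\ge2\beta_0.
$$
\end{lem}
\begin{proof}
Let $x_s^*$ be the $s$-th largest of the numbers $|x_u|$ and put $z_u=\min\{|x_u|,x_s^*\}$. Scale $x$ so
that $\|z\|_2=1$. Then $\sigma_s(x)\le1$ and $\|z\|_\infty^2\le1/s$.

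Draw $\theta_1,\dots,\theta_s$ from $\nu$, independently of each other and of $\varkappa$. Consider the
$s\times d$ matrices $R=(x_u\e(-u\theta_l))_{l,u}$ and $Z=(z_u\e(-u\theta_l))_{l,u}$. We have
$R\varkappa=(\hat y(\theta_l))_l$ and $RR^*\succeq ZZ^*$. The diagonal entries of $ZZ^*$ equal one,
and the other entries have mean square $\sum_uz_u^4\le1/s$. Let ${\mathcal E}$ be the event that
$$
\|ZZ^*\|_F^2\le10s\qquad\text{and}\qquad|\hat y(\theta_l)|\le e^{-b}/9\quad\text{for all }l,
$$
where $\|\cdot\|_F$ is the Frobenius norm. We estimate $\P({\mathcal E})$ in two ways.

First fix points $\theta_l$ with $\|ZZ^*\|_F^2\le10s$. Let $r$ be the number of eigenvalues of $ZZ^*$
that are at least $1/2$. Their sum is at least $s/2$, so $r\ge s/40$ by the Cauchy-Schwarz inequality.
The singular value decomposition of $R$ provides a matrix $W$ with $r$ orthonormal rows such that
$\|W\varkappa\|_2\le\sqrt2\|R\varkappa\|_2$ for all $\varkappa$. On ${\mathcal E}$, this is at most
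$\sqrt{2s}\,e^{-b}/9\le e^{-b}\sqrt r$. Lemma \ref{lem:roots} gives $\P({\mathcal E})\le Ce^{-cbs}$.

Now fix $\varkappa$ such that $E=\{|\hat y|\le e^{-b}/9\}$ has $\nu(E)>1-2\beta_0$, where
$\beta_0\le1/4$. Call such $\varkappa$ bad. All $\theta_l$ lie in $E$ with probability at least
$(1-2\beta_0)^s$. Conditionally on this, they are independent and have density at most two with
respect to $\nu$. The conditional mean of $\|ZZ^*\|_F^2$ is then at most $s+4s$. By Markov's inequality,
$$
\P({\mathcal E})\ge\tfrac12(1-2\beta_0)^s\,\P(\varkappa\text{ is bad}).
$$
Since $b\ge\log2$, the two estimates prove the lemma if $\beta_0$ is small enough.
\end{proof}

\begin{lem}\label{lem:reduce}
There is a constant $C_1$ with the following property. Let $I$ be any set of $k$ rows, let
$L\ge\max\{p/k,(p^2/k)^{1/3}\}$, $b=\min\{L,\log q\}$ and $s=\lceil C_1p/b\rceil$. Assume that
\begin{equation}\label{eq:hyp}
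\P_a(\|Ay\|_2\le e^{-C_2L})\le n^{-3}\qquad\text{for all $s$-sparse unit vectors }y.
\end{equation}
Then every set $X$ of at most $n$ nonzero points satisfies $\Dis(AD_\varkappa,X)\le e^{C_3L}$ with
probability at least $1-1/n$, where $C_3$ depends only on $C_2$.
\end{lem}
\begin{proof}
Note that $L\ge1$ and $10pk^{-1/2}\le10L^{3/2}\le e^{3L}$. By Lemma \ref{lem:expand} and a union bound,
it is enough to show that every unit vector $x$ satisfies $\|AD_\varkappa x\|_2\ge e^{-C_4L}$ with
probability at least $1-Cn^{-3}$. Put $\sigma=\frac14e^{-(C_2+3)L}$.

If $\sigma_s(x)\le\sigma$, write $x=x'+x''$, where $x'$ is $s$-sparse, $\|x'\|_2\ge1/2$ and
$\|x''\|_2\le\sigma$. Apply \eqref{eq:hyp} to $D_\varkappa x'/\|x'\|_2$, conditionally on $\varkappa$,
and Lemma \ref{lem:expand} to $x''$. With probability at least $1-6n^{-3}$,
$$
\|AD_\varkappa x\|_2\ge\tfrac12e^{-C_2L}-e^{3L}\sigma=\tfrac14e^{-C_2L}.
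$$

If $\sigma_s(x)>\sigma$, we use Lemma \ref{lem:dense}. For a suitable $C_1$, its exceptional
probability is at most $Cn^{-3}$. For all other $\varkappa$, Lemma \ref{lem:spread} applies to
$D_\varkappa x$ with $\mu=\nu$, $\beta=\beta_0$ and $\eta=\beta_0e^{-2L}\sigma^2/81$. Choose
$t=e^{-C_4L}$ so that $et^2/\eta\le e^{-3L/\beta_0}$. Then
$\P_a(\|AD_\varkappa x\|_2\le t)\le e^{-3Lk}\le n^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
We verify \eqref{eq:hyp} for $L=\Lambda$. Observe that $1\le\Lambda\le4p$ and that
\begin{equation}\label{eq:num1}
p\log\Bigl(1+\frac p{kb}\Bigr)\le\Lambda^2,\qquad b=\min\{\Lambda,\log q\}.
\end{equation}
For $b=\log q$ this is immediate from \eqref{eq:Lambda}. For $b=\Lambda$, the left-hand side is at most
$p^2/(k\Lambda)\le\Lambda^2$.

As $b\le4p$, we have $s\le Cp/b$. In particular, $sk\le Cp^3\le d$. Take
$j=\lceil p/(8\Lambda)\rceil$. Either $j=1$ or $j\le p/(4\Lambda)\le k/4$, and in both cases
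$j\le5p/\Lambda$. By \eqref{eq:num1}, we get $j\log(1+s/k)\le C\Lambda$. For large $C_2$,
Lemma \ref{lem:sparse} now yields
$$
\P_a(\|Ay\|_2\le e^{-C_2\Lambda})\le e^{-24\Lambda j}\le n^{-3}.
$$
The theorem follows from Lemma \ref{lem:reduce}.
\end{proof}

\section{Proof of Theorem \ref{thm2}}

The term $p/k$ is unavoidable for every linear map $M:\C^d\to\C^k$, by a standard argument. Let
$\delta=3n^{-1/(2k+2)}$. If $\delta\le1/2$, let $X$ be a $\delta$-net with at most $n$ points in the unit
sphere of $\C^{k+1}\subset\C^d$. If $\max_X\|Mx\|_2=1$, then $M$ has norm at most two on $\C^{k+1}$.
It also annihilates a unit vector of this space, so $\min_X\|Mx\|_2\le2\delta$. Therefore
\begin{equation}\label{eq:trivial}
\Dis(M,X)\ge\tfrac16\,n^{1/(2k+2)}\ge\tfrac16\exp\Bigl(\frac p{4k}\Bigr).
\end{equation}
If $\delta>1/2$, this holds for any $X$.

For the other terms we first remove the diagonal matrix.

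\begin{lem}\label{lem:guess}
Let $L\ge1$, $b=\min\{L,\log q\}$ and $m=p/(20b)$. Let $\Y$ be a set of at most $\sqrt n$ nonzero
$m$-sparse vectors. There is a set $X$ of at most $n$ nonzero points such that every $k\times d$
matrix $M$ and every $\varkappa\in\U_q^d$ satisfy
$$
\Dis(MD_\varkappa,X)\ge\tfrac14\min\{\Dis(M,\Y),e^L\}.
$$
\end{lem}
\begin{proof}
Let $\Omega=\U_q$ if $\log q\le L$, and $\Omega=\U_{\lceil\pi e^L\rceil}$ otherwise. Then $\Omega$ has
at most $e^{3b}$ elements, and every point of $\U_q$ is within $e^{-L}$ of $\Omega$. Normalize the
vectors of $\Y$. For each $y\in\Y$, with support $T$, put into $X$ a $\frac12$-net of the unit sphere of
$\C^T$ and all vectors $(\overline{\omega_u}y_u)_u$ with $\omega_u\in\Omega$. The number of points is at most
$$
\sqrt n\,(5^{2m}+e^{3bm})\le2\sqrt n\,e^{5bm}=2n^{3/4}\le n.
$$
We may assume that $\max_X\|MD_\varkappa x\|_2=1$. Then $MD_\varkappa$, and with it $M$, has norm at most
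two on each of the spaces $\C^T$. So some $y\in\Y$ satisfies $\|My\|_2\le2/\Dis(M,\Y)$. Choose
$\omega_u\in\Omega$ with $|\omega_u-\varkappa_u|\le e^{-L}$. The corresponding point $x\in X$ satisfies
$\|D_\varkappa x-y\|_2\le e^{-L}$, whence $\|MD_\varkappa x\|_2\le2/\Dis(M,\Y)+2e^{-L}$.
\end{proof}

The lower bound of \cite{FL} uses translates of the indicator of a short interval. We replace the
indicator by discrete splines of high order. Test vectors with a sharply concentrated Fourier transform
also appear in the work of Onatski and Kargin \cite{OK} on the smallest singular value of random
rectangular Toeplitz and circulant matrices.

\begin{lem}\label{lem:spline}
Let $r$ be a natural number and $m\ge8r$. There are an interval $T$ of at most $m/2$ integers and a
space $\V$ of sequences with $\dim\V=r+1$ such that, for every $y\in\V$, both $y$ and $\Delta^ry$ are
supported in $T$ and
$$
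\|\Delta^ry\|_2\le(48r/m)^r\|y\|_2.
$$
\end{lem}
\begin{proof}
Let $h=\lfloor m/(8r)\rfloor\ge m/(16r)$ and $\chi=h^{-1}{\bf 1}_{[0,h)}$. Let $z$ be a linear combination
of the sequences ${\bf 1}_{[2lh,(2l+1)h)}$, $l=0,\dots,r$, and put $y=z*\chi^{*r}$. The convolutions of
these $r+1$ sequences with $\chi$ have disjoint supports of at most $2h$ points, and each has sum $h$.
Hence $\|z*\chi\|_2^2\ge\frac12\|z\|_2^2$. If $\|z\|_2=1$, Jensen's inequality gives
$$
\|y\|_2^2=\int_\T|\hat z|^2|\hat\chi|^{2r}\ge\Bigl(\int_\T|\hat z|^2|\hat\chi|^2\Bigr)^r\ge2^{-r}.
$$
In particular, the sequences $y$ form a space of dimension $r+1$. Since $\|\Delta\chi\|_1=2/h$, we get
$\|\Delta^ry\|_2\le(2/h)^r\|z\|_2\le(3/h)^r\|y\|_2$. We may take $T=[-r,(3r+1)h-r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Put
$$
b=\min\{\Lambda,\log q\},\qquad m=\frac p{20b},\qquad\Theta=\sqrt{p\log(1+m/k)}.
$$
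We claim that $\Lambda\le C\max\{p/k,\Theta\}$. This is clear if the first or the third term of
\eqref{eq:Lambda} is the largest. Otherwise $\Lambda^3\le27p^2/k$, and since $p/(k\Lambda)\le1$,
$$
\Theta^2\ge p\log\Bigl(1+\frac p{20k\Lambda}\Bigr)\ge\frac{p^2}{40k\Lambda}\ge c\Lambda^2.
$$
In view of \eqref{eq:trivial}, we may therefore assume that $\Theta\ge100\max\{1,p/k\}$. From
$\Theta^2\le pm/k$ we then obtain
\begin{equation}\label{eq:num2}
\Theta\le p,\qquad\frac km\le\frac p{\Theta^2},\qquad m\ge100\,\Theta.
\end{equation}
By Lemma \ref{lem:guess} with $L=\Lambda$, it suffices to find a set $\Y$ of at most $\sqrt n$ nonzero
$m$-sparse vectors with $\Dis(M,\Y)\ge ce^{c\Theta}$ for every $M=M_{a,k}$. Once $\Y$ is chosen, we may
scale $M$ so that $\max_\Y\|My\|_2/\|y\|_2=1$. As $m<d$, we can regard the sequences of
Lemma \ref{lem:spline} as vectors of $\C^d$. By \eqref{eq:swap},
\begin{equation}\label{eq:commute}
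(\Delta^rMy)_l=(M\Delta^ry)_l,\qquad0\le l<k-r.
\end{equation}

\emph{Case 1: $k\le m/400$.} Let $r=\lceil p/\Theta\rceil$. Then $r\le k\le m/8$ and
$2r+2\le6p/\Theta$. Take $T$ and $\V$ from Lemma \ref{lem:spline} and put $\delta=3e^{-\Theta/24}$.
Let $\Y$ consist of a $\frac12$-net of the unit sphere of $\C^T$ and a $\delta$-net of the unit sphere of
$\V$. It has at most $5^m+n^{1/4}\le\sqrt n$ points, and $M$ has norm at most two on $\C^T$.

Since $\dim\V=r+1$, there is a unit vector $y\in\V$ for which the first $r$ coordinates of $My$ vanish.
We combine \eqref{eq:newton}, \eqref{eq:commute} and Lemma \ref{lem:spline}, and use $m/k\ge400$:
$$
\|My\|_2\le2\Bigl(\frac{48ek}m\Bigr)^r\le2\Bigl(1+\frac mk\Bigr)^{-r/6}\le2e^{-\Theta/6}.
$$
The nearest point $y'$ of the $\delta$-net satisfies $\|My'\|_2\le2e^{-\Theta/6}+2\delta$, as required.

\emph{Case 2: $k>m/400$.} Here $k\log q>p/8000$, so the assumption of the theorem gives $d\ge n^{1/4}$.
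Let $r=\lceil\Theta\rceil$ and $B=\lfloor m/400\rfloor$. By \eqref{eq:num2}, we have $8r\le m$ and
$m/800\le B<k$. Take a unit vector of the space $\V$ from Lemma \ref{lem:spline} and
$N=\lfloor n^{1/5}\rfloor$ translates $y^1,\dots,y^N$ of it with disjoint supports. Put
$$
\Y=\{y^i,\ \Delta^ry^i:1\le i\le N\}\cup\{y^i-y^{i'}:1\le i<i'\le N\}.
$$
This set has at most $\sqrt n$ elements, all nonzero and $m$-sparse.

Divide $\{0,\dots,k-1\}$ into at most $2k/B$ intervals of length at most $B$. Let $H\subset\C^k$ be the
space of vectors which are polynomials of degree less than $r$ on each interval. By \eqref{eq:num2},
$$
\dim H\le\frac{2rk}B\le\frac{3200\,\Theta k}m\le\frac{3200\,p}\Theta=:J.
$$
We apply \eqref{eq:newton} on each interval and add the squares. Together with \eqref{eq:commute},
this shows that the distance of $My^i$ from $H$ is at most
$$
\Bigl(\frac{eB}r\Bigr)^r\|M\Delta^ry^i\|_2\le\Bigl(\frac{48eB}m\Bigr)^r\le e^{-\Theta}.
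$$
The orthogonal projections of the $N$ vectors $My^i$ lie in the unit ball of $H$. So there are
$i<i'$ with
$$
\|M(y^i-y^{i'})\|_2\le2e^{-\Theta}+4N^{-1/(2J)}\le6e^{-c\Theta}.
$$
As $\|y^i-y^{i'}\|_2=\sqrt2$, the proof is complete.
\end{proof}

\section{Proof of Theorem \ref{thm3}}

Put $L=\Lambda^*$ and $b=\min\{L,\log q\}$. Then $\max\{p/k,(p^2/k)^{1/3}\}\le L\le2p$ and
\begin{equation}\label{eq:num3}
\frac L4\le\min\Bigl\{p,\frac{p^2}{kb}\Bigr\}\le L.
\end{equation}
The right inequality is immediate if $b=\log q$, and follows from $L^2\ge p^2/k$ if $b=L$. The left one
follows from $b\le\log q$ if the second term of $\Lambda^*$ is at least $L/2$. Otherwise
$p^2/(kb)\ge p^2/(kL)\ge L/4$.

(i) Let $s\le Cp/b$ be as in Lemma \ref{lem:reduce}. An $s$-sparse unit vector $y$ satisfies
$|\hat y|^2\le s$. Thus Lemma \ref{lem:spread} applies with $\mu=\nu$, $\beta=1/(2s)$ and $\eta=1/2$.
Together with \eqref{eq:one}, it gives
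$$
\P_a(\|Ay\|_2\le t)\le(2et^2)^{\max\{1,k/(2s)\}}.
$$
By \eqref{eq:num3}, the exponent is at least $cp/L$. So \eqref{eq:hyp} holds for large $C_2$, and
Lemma \ref{lem:reduce} proves (i).

(ii) Let $m=p/(20b)$. If $m<2$, then \eqref{eq:num3} gives $L\le160p/k$, and \eqref{eq:trivial} suffices.
Otherwise let $h$ be the largest power of two not exceeding $\min\{k,m/2\}$. The set $I$ is a cyclic
subgroup of $\Z/d\Z$ of order $k$, so it has a subgroup $\Gamma$ of order $h$. Let $y^1,\dots,y^N$ be the
normalized indicators of $N=\lfloor n^{1/5}\rfloor$ distinct cosets of $\Gamma$ in $\Z/d\Z$. Let $\Y$ consist of
these vectors and their pairwise differences.

By \eqref{eq:swap}, each $M_{a,I}y^i$ is constant on the cosets of $\Gamma$ in $I$. All these images therefore lie
in one space of dimension $k/h$, which is at most $Cp/L$ by \eqref{eq:num3}. The packing argument of
Case 2 gives
$$
\Dis(M_{a,I},\Y)\ge\tfrac14N^{h/(2k)}\ge\tfrac14e^{cL},
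$$
and Lemma \ref{lem:guess} proves (ii). \qed

\begin{rem}
Theorems \ref{thm1} and \ref{thm2} identify the best bound that does not depend on $d$, up to the constant in the
exponent. For signs and $k\le c\log n$, it is sharp for every $\log^4n\le d\le n$. For larger $k$,
some assumption on $d$ is necessary in Theorem \ref{thm2}, because of the bound from \cite{KMR} quoted in
the introduction. We have not determined the dependence on $d$ when $d=n^{o(1)}$ and $k\log q>c\log n$.
\end{rem}

\end{document}
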